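# Fidelity-Aware Distributed Quantum Learning with Reused Shots: A Spectral Dichotomy and a Debiasing Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fidelity-aware distributed quantum learning (DQL), a server keeps the $M$ of $U$ devices that report the smallest gradient variance. When the report reuses the shots that produced the gradient, selection biases the update, even on identical noiseless devices. This paper shows that the effect of this bias is decided by the spectrum of the measured observable. (i) With two distinct eigenvalues, selection multiplies each partial derivative by a positive factor, and shot noise causes no error floor. Under a non-degeneracy condition, $O(1+\log(U/M))$ shots per circuit recover the linear speedup of uniform sampling. (ii) Every observable with three or more distinct eigenvalues has circuits with a positive floor, and circuits on which the mean update is gradient ascent. With $H$ shots and $T$ local steps, the worst-case floor as $H\to\infty$ lies between $9/16$ and $1$ times $\iota^2/(2HT)$, where $\iota$ is the expected mean of the $M$ largest of $U$ standard Gaussians. The constant $1$ is best possible over observables. Finally, a leave-one-out correction removes the floor for every observable, without extra shots or past scores.

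## I. Introduction

DQL trains one variational quantum circuit on several processors, each of which estimates gradients from finitely many shots. Since the processors differ in quality, it is attractive to aggregate only the most reliable ones.

### A. Motivation: Scores That Reuse the Gradient Shots

Pokharel, Shaon, Morris and Nguyen [1] rank devices by a variance estimate obtained during the parameter-shift evaluation, so the score costs no additional circuit runs. Their convergence proof, however, treats the participants as an unbiased random sample. The resulting bound retains a term $\nu N_zD\operatorname{Tr}(Z^2)/(2H)$ however small the step size is. Here $D$ counts parameters, $N_z$ counts the distinct eigenvalues of the observable $Z$, and $\nu$ is a noise constant.

Unbiased shot noise creates no such floor [2]. Ranking by the same shots is a post-selection, which might create one. ***When does this ranking cause a real error floor, and how high is it?***

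### B. Related Work

*1) Convergence of DQL:* Ngo et al. [3] prove that, under uniform client sampling, shot variance averages over devices and local steps, while hardware bias leaves a floor. Emori et al. [4] analyze precision-weighted aggregation with weights built from earlier rounds' reports. *These guarantees do not cover participation that depends on the current shots.*

*2) Biased aggregation:* General bounds for biased client selection [5] and biased gradients [6] contain a residual error term. The closest negative result is due to Karimireddy, He and Jaggi [7], who show that median-type rules can fail on identical honest workers with skewed noise. Davis and Recht [8] find a benign bias in reinforcement learning, where normalizing binary rewards monotonically transforms the objective. *These works do not classify the measurements for which variance ranking converges, or determine its floor.*

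*3) Estimation after selection:* Bias from weights estimated on the same sample is classical [9], and selection bias in minimum-energy readings has been measured on quantum hardware [10]. We borrow the entropy bound on selection bias [11], randomized selection [12], and conditioning on the first rejected score [13]. *These tools treat a single estimate, whereas a floor depends on whether the bias moves the stationary points.*

### C. Key Contributions

- We prove that the floor on identical devices vanishes for all circuits if and only if $N_z=2$. This holds for every $H\ge2$, $T\ge1$ and $M<U$. For every other observable, we determine the large-$H$ floor within a factor $16/9$ (Theorem 1).
- We give a finite-time rate for two-outcome measurements with local steps, unequal hardware noise and heterogeneous data (Theorem 2).
- We design a correction that achieves this rate for every observable (Theorem 3).

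## II. System Model

### A. Baseline DQL Framework

Rescale $Z$ so that its extreme eigenvalues are $\pm1$. A circuit contains $D$ Pauli rotations with angles $w\in\mathbb R^D$, with arbitrary fixed channels before, between and after them. Mixed inputs are allowed, which covers drawing a fresh training example for each shot.

On device $u$, a shot returns an eigenvalue of $Z$ with law $P_u(w)$. As in the shot-noise analysis of [1], the loss $f_u(w)$ is the mean of this law.

In each coordinate, every outcome probability has the form $a+b\cos w_d+c\sin w_d$. Probabilities and losses therefore obey the parameter-shift rule
$$\partial_df_u(w)=\tfrac12\left[f_u(w+\tfrac\pi2e_d)-f_u(w-\tfrac\pi2e_d)\right].$$
Applying it twice shows that every loss is $L$-smooth for some $L\le D$.

### B. Fidelity-Aware Client Participation

Reference [1] describes its score without a formula. We take it to be the summed sample variance. Throughout, $1\le M<U$ and $H\ge2$.

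**Algorithm 1 (round $k$).**

1. Every device starts from $w_u^0=w_k$.
2. For $t=0,\dots,T-1$ and each $d$, device $u$ draws a *batch* $x_1,\dots,x_H$ from $P_u(w_u^t+\frac\pi2e_d)$ and a batch $y_1,\dots,y_H$ from $P_u(w_u^t-\frac\pi2e_d)$, all independently. These two batches form *block* $(u,t,d)$. The device sets $\hat g_{u,t,d}=(\bar x-\bar y)/2$ and $w_u^{t+1}=w_u^t-\eta_k\hat g_{u,t}$.
3. Its score $V_u$ is the sum of the sample variances $H^{-1}\sum_i(x_i-\bar x)^2$ of all its $2TD$ batches.
4. The server averages the models in the set $\mathcal M$ of the $M$ lowest scores, breaking ties uniformly.

Thus
$$w_{k+1}=w_k-\eta_kT\hat G,\qquad \hat G=\frac1M\sum_{u\in\mathcal M}\bar g_u,\qquad \bar g_u=\frac1T\sum_t\hat g_{u,t}.$$

### C. Convergence Analysis

We begin with ***notation***. A *frozen round* at $w$ is a round with step size zero, and $G(w)$ is the mean of $\hat G$ in that round. Put
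$$\ell=\log(U/M),\qquad \Lambda=\tfrac12UHD^2T(T-1).$$
Let $\iota$ be the expected mean of the $M$ largest of $U$ independent standard Gaussians.

For identical devices ($P_u=P$, $f_u=f$) and positive steps with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, define the *floor* as
$$\limsup_{K\to\infty}\frac{\sum_{k<K}\eta_k\,\mathbb E\|\nabla f(w_k)\|^2}{\sum_{k<K}\eta_k}.$$
Let $\Phi(Z)$ be its supremum over circuits with any $D$, starting points and such step sequences.

The following ***assumptions*** are used only for finite-time rates.

**Assumption 1 (Heterogeneity).** *The target $f$ is the loss of a circuit as above. There are $\alpha>0$, $\alpha_u\in[\alpha,1]$ and $\zeta\ge0$ such that $\|\nabla f_u-\alpha_u\nabla f\|\le\zeta$ everywhere.*

Common data with device-dependent global depolarizing noise give $\zeta=0$.

**Assumption 2 (Non-degenerate binary outcomes).** *$N_z=2$, and every block satisfies $\Pr(x_1\ne y_1)\ge\gamma>0$ at every $w$.*

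A symmetric readout error $e\in(0,1/2)$ guarantees this with $\gamma=2e(1-e)$.

### D. Lemmas

The lemmas are proved in Appendices A–F.

**Lemma 1.** *A round with step size $\eta$ can be coupled to the frozen round so that all outcomes agree with probability at least $1-\Lambda\eta$. If $\sum\eta_k^2<\infty$, then for every smooth periodic $\Psi$ the partial sums of $\sum_k\eta_k\mathbb E\langle\nabla\Psi(w_k),G(w_k)\rangle$ are bounded.*

**Lemma 2.** *For identical devices and any rule that selects $M$ of them,*
$$\|G-\nabla f\|\le\beta:=\min\left\{\sqrt{\frac{\ell}{HT}},\ \frac{\iota}{\sqrt{2HT}}+\frac{U}{MHT}\right\}.$$

**Lemma 3.** *Let $N_z=2$. In a frozen round, suppose $\pi_u=\Pr(u\in\mathcal M)>0$, and let $r=\Pr(x_1\ne y_1)$ in block $(u,t,d)$. Then*
$$\mathbb E[\hat g_{u,t,d}\mid u\in\mathcal M]=c_{u,d}\,\partial_df_u.$$
*If $\partial_df_u=0$, we set $c_{u,d}=1$. Otherwise $r\ge|\partial_df_u|$ and*
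$$c_{u,d}\ge\max\left\{\left(\frac r2\right)^{H-1},\ 1-\sqrt{\frac{2\log(1/\pi_u)}{Hr}}\right\}.$$

**Lemma 4.** *Under Assumption 2, $c_{u,d}\le\frac8\gamma\log(4/\pi_u)$. With $B=\frac8\gamma\log(4U/M)$, a frozen round satisfies*
$$\mathbb E\|\hat G\|^2\le(B^2+2)\max_u\|\nabla f_u\|^2+\frac{2D+4\ell}{MHT}.$$

For a signed measure $X$ on the spectrum, write $\mu(X)=\sum_hhX(h)$.

**Lemma 5.** *Let $A$ be a law on the spectrum. Let $X(w)=X_1\cos w+X_2\sin w$, where $X_1,X_2$ have total mass zero and $A+X(w)\ge0$ for all $w$. Some noiseless one-parameter circuit has shifted laws $A\pm X(w)$, so that $f'(w)=\mu(X(w))$. From every starting point, its floor is at least $\min\{f'(w)^2:G(w)=0\}$.*

**Lemma 6.** *Let $h_0<h_1<h_2$ be eigenvalues and let $D=1$. For a law $A$ on these three points, let $\Gamma(X)$ be the value of $G$ for identical devices with shifted laws $A\pm X$. Then $\Gamma$ is an odd polynomial. For some strictly positive $A$, its linear part $\Gamma_1$ and $\mu$ are linearly independent on the plane of mass-zero measures.*

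**Theorem 1 (Spectral dichotomy).** *For all $H\ge2$, $T\ge1$ and $1\le M<U$, Algorithm 1 satisfies the following.*

*(a) If $N_z=2$, then $\Phi(Z)=0$.*

*(b) If $N_z\ge3$, then $0<\Phi(Z)\le\ell/(HT)$. Moreover, for every $a>0$, some noiseless one-parameter circuit with non-constant loss has $|G+f'|\le a|f'|$ everywhere.*

*(c) If $N_z\ge3$, let $\Delta\in(0,1]$ be the least distance from an interior eigenvalue to $\{-1,1\}$. For fixed $U,M,T$,*
$$\left(1-\frac\Delta4\right)^2\frac{\iota^2}2\le\liminf_{H\to\infty}HT\,\Phi(Z)\le\limsup_{H\to\infty}HT\,\Phi(Z)\le\frac{\iota^2}2.$$

*Proof.* See Appendix G.

**Theorem 2 (Rate for two outcomes).** *Let Assumptions 1 and 2 hold, take $B$ from Lemma 4, and set*
$$b=\alpha\max\left\{\left(\frac\gamma2\right)^{H-1},\,1-\sqrt{\frac{2\ell}{\gamma H}}\right\},\qquad\sigma^2=\frac{2D+4\ell}{MHT}.$$
*For a constant step size with $\eta T\le b/(6LB^2)$,*
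$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(w_k)\|^2\le\frac4{b\eta TK}+\frac{L\eta T\sigma^2}b+\frac{68D\Lambda^2\eta^2}{b^2}+\frac{5B^2\zeta^2}{b^2}.\tag{1}$$

*Proof.* See Appendix H.

**Remark 1.** The upper bounds in Theorem 1 do not involve $D$, $N_z$ or $\operatorname{Tr}(Z^2)$, and Lemma 2 holds even for a server that selects adversarially. For the average magnetization of $q\ge2$ qubits, the two sides of (c) have ratio $(1-\frac1{2q})^2$. Choosing the lowest variance is then nearly as harmful, in the worst case, as any selection can be.

**Remark 2.** If $H\ge8\ell/\gamma$, then $b\ge\alpha/2$. For $\zeta=0$, large $K$ and $\eta=2/(T\sigma\sqrt{LK})$, bound (1) is at most
$$\frac8\alpha\sqrt{\frac{L(2D+4\ell)}{MHTK}}+O(1/K).$$
The leading term has the same speedup in $MHT$ as uniform sampling [3]. We have not optimized the coefficients of $1/K$ and $\zeta^2$.

**Remark 3.** A uniform lower bound on $c_{u,d}$ requires some non-degeneracy. By the counts in Appendix F, the factor tends to a value of order $\theta^{\min(H-1,\,U-M)}$ near a stationary point where one of the two outcomes has small probability $\theta$.

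## III. Design of Debiased Participation in DQL

Three simple changes avoid the floor, each at a price. Scores from earlier rounds miss a sudden loss of calibration. Separate scoring shots consume circuit runs. Randomly rounding outcomes to $\pm1$ brings Theorem 1(a) into force, but makes the score a function of the batch means alone. The following design keeps the current variances and uses every shot for both purposes.

Fix $\varepsilon\in(0,1/2]$. Let $\rho=8/(\varepsilon H)$ and $F(z)=1/(1+e^{-z})$.

**Algorithm 2 (round $k$).**

1. Run steps 1–3 of Algorithm 1.
2. The server draws independent $\chi_u$ with distribution function $F$ and selects the $M$ smallest values of $V_u+\rho\chi_u$. It announces the $(M+1)$-th smallest value $\tau$.
3. Let $V_u^{t,d,i}$ be the score recomputed with $x_i,y_i$ of block $(u,t,d)$ replaced by zero. Each selected device uploads
$$\psi_{u,d}=\frac1{HT}\sum_{t,i}\frac{F\big((\tau-V_u^{t,d,i})/\rho\big)}{F\big((\tau-V_u)/\rho\big)}\cdot\frac{x_i-y_i}2 .$$
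4. The server sets $\hat G=M^{-1}\sum_{u\in\mathcal M}\psi_u$ and $w_{k+1}=w_k-\eta_kT\hat G$.

**Theorem 3.** *For every observable, Algorithm 2 has zero floor on identical devices. Under Assumption 1 alone, it satisfies (1), under the same step-size condition, with*
$$b=\alpha e^{-\varepsilon},\qquad B=e^{\varepsilon},\qquad\sigma^2=\frac{2D+4\ell}{MHT}+\frac{4D\varepsilon^2}M.$$
*In expectation, the mean score of the selected devices exceeds the mean of the $M$ lowest scores by at most $\rho(1+\ell)$.*

*Proof.* See Appendix I.

The choice $\varepsilon=1/(2\sqrt{HT})$ gives $\sigma^2=(3D+4\ell)/(MHT)$. The excess sample variance per batch is then at most $8(1+\ell)/(D\sqrt{HT})$.

## IV. Examples and Results

Two exact calculations illustrate Theorem 1. Both use Algorithm 1 with $H=2$ and $T=M=D=1$.

**Two eigenvalues.** Let $f=\cos w$ on one qubit, and write $g=f'(w)$. A batch is constant with probability $(1+g^2)/2$. It then has conditional mean $\pm2g/(1+g^2)$, and otherwise its mean is zero. The winner has the largest number $N$ of constant batches, so
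$$G=\frac{\mathbb EN}{1+g^2}\,g.$$
As $g\to0$, the factor tends to $2-4^{-U}-(3/4)^U$. The update is biased, but its zeros stay in place.

**Three eigenvalues.** Let the shifted laws on $(-1,0,1)$ be $(\frac14,0,\frac34)$ and $(0,\frac12,\frac12)$, so that $f'=0$. The winner has a constant $x$-batch whenever any device does. Such a batch has probability $5/8$ and conditional mean $4/5$. The conditional mean of $\bar y$ is $1/2$ whether or not its batch is constant. Hence
$$G=\frac3{20}-\frac25\left(\frac38\right)^U,$$
which is nonzero for every $U\ge2$.

## V. Conclusion

For expectation-value losses, ranking devices by the variance of their own gradient shots always preserves stationary points exactly when the measurement has two outcomes. Otherwise the worst-case floor is asymptotically of order $\iota^2/(HT)$, and a classical correction removes it. The exact constant for a fixed spectrum, and the extension to nonlinear costs, remain open.

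## Appendix: Detailed Derivations

We use three standard facts about a frozen round. Devices with $\pi_u=0$ are omitted from sums.

**(F1)** By Hoeffding's lemma, $\hat g_{u,t,d}-\partial_df_u$ is sub-Gaussian with variance proxy $1/(2H)$. For a unit vector $v$, $\langle v,\bar g_u-\nabla f_u\rangle$ has proxy $1/(2HT)$. A centered variable $\xi$ with proxy $s^2$ satisfies $\mathbb Ee^{\xi^2/(4s^2)}\le\sqrt2$.

**(F2)** By Jensen's inequality, $\mathbb E[Y\mid u\in\mathcal M]\le\log(\mathbb Ee^Y/\pi_u)$.

**(F3)** Since $\sum_u\pi_u=M$, every concave nondecreasing $\varphi$ on $[1,\infty)$ satisfies $\sum_u\frac{\pi_u}M\varphi(1/\pi_u)\le\varphi(U/M)$.

### A. Proof of Lemma 1

By the shift rule, the probability of any set of outcomes has partial derivatives bounded by $1/2$. Since $\|w_u^t-w\|_1\le\eta tD$, a shot at step $t$ is, conditionally on the past, within total variation $\eta tD/2$ of its frozen version. Couple the shots successively and share the server's randomness. The probability of any disagreement is at most $2UDH\sum_t\eta tD/2=\Lambda\eta$.

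As $\hat G$ is bounded, Taylor's formula gives
$$\mathbb E[\Psi(w_{k+1})-\Psi(w_k)\mid w_k]=-\eta_kT\langle\nabla\Psi(w_k),G(w_k)\rangle+O(\eta_k^2)$$
uniformly. Sum over $k$ and use the boundedness of $\Psi$. ∎

### B. Proof of Lemma 2

Fix a unit vector $v$ and let $W_u=\langle v,\bar g_u-\nabla f\rangle$. Applying (F1)–(F3) to $\lambda W_u$ gives
$$\langle v,G-\nabla f\rangle\le\frac\ell\lambda+\frac\lambda{4HT}\qquad(\lambda>0).$$
Optimizing $\lambda$ proves the first bound.

Goldstein [14] proves that a sum of independent centered $\xi_i$ with total variance $s^2>0$ is within Wasserstein-1 distance $s^{-2}\sum_i\mathbb E|\xi_i|^3$ of $N(0,s^2)$. For $W_u$, we have $|\xi_i|\le1/(HT)$ and $s^2\le1/(2HT)$. So there are independent standard Gaussians $N_u$ with $\mathbb E|W_u-sN_u|\le1/(HT)$.

The mean of any $M$ of the $W_u$ is at most the mean of the $M$ largest $sN_u$, plus $M^{-1}\sum_u|W_u-sN_u|$. Taking expectations proves the second bound. ∎

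### C. Proof of Lemma 3

Let $p,p'$ be the probabilities of $+1$ in the two batches. Put $a_+=p(1-p')$ and $a_-=p'(1-p)$. Then
$$g:=\partial_df_u=a_+-a_-,\qquad r=a_++a_-.$$
Exchanging the batches preserves the score and negates $\hat g$. This settles the case $g=0$ and lets us assume $g>0$.

If the batches contain $j$ and $l$ outcomes $+1$, the block adds $4[j(H-j)+l(H-l)]/H^2$ to $V_u$. All other shots are independent of the block. The conditional selection probability $S(j,l)$ is therefore a nonincreasing function of $j(H-j)+l(H-l)$.

Let $J,J'$ count the outcomes $+1$ among shots $2,\dots,H$ of the two batches. Put $S_+=\mathbb ES(J+1,J')$ and $S_-=\mathbb ES(J,J'+1)$. The pairs $(x_i,y_i)$ are exchangeable, so
$$\pi_uc_{u,d}\,g=a_+S_+-a_-S_-.$$

The function $S(j+1,l)-S(j,l+1)$ is antisymmetric in $(j,l)$. It is nonnegative for $j>l$, because the first configuration has the smaller score. Since $p>p'$, the value $(j,l)$ of $(J,J')$ is at least as likely as $(l,j)$ when $j>l$. Hence $S_+\ge S_-$, and
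$$\pi_uc_{u,d}\ge S_+.\tag{2}$$

The configuration $(H,0)$ maximizes $S$. Thus $S_+\ge a_+^{H-1}S(H,0)\ge(r/2)^{H-1}\pi_u$, which gives the first bound.

For the second, let $N\sim\mathrm{Bin}(H,r)$ count the indices with $x_i\ne y_i$. Then
$$S_+\ge\frac{a_+S_++a_-S_-}r=\frac{\pi_u\,\mathbb E[N\mid u\in\mathcal M]}{Hr}.$$
For $\lambda>0$, we have $\mathbb Ee^{-\lambda N}\le e^{-Hr(\lambda-\lambda^2/2)}$. Applying (F2) to $-\lambda N$ and optimizing gives
$$\mathbb E[N\mid u\in\mathcal M]\ge Hr-\sqrt{2Hr\log(1/\pi_u)}.$$
Combine this with (2). ∎

### D. Proof of Lemma 4

Let $\mathcal F$ record the tie-breakers and the unordered pair of counts $\{j,l\}$ in every block. It determines $\mathcal M$ and every $|\hat g|$, and the blocks remain independent given $\mathcal F$.

The likelihood ratio of $(j,l)$ to $(l,j)$ is $(a_+/a_-)^{j-l}$, and $j-l=H\hat g$. Hence
$$\mathbb E[\hat g\mid\mathcal F]=\hat g\tanh(\lambda H\hat g)=:Rg,\qquad\tanh\lambda=g/r.$$
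We interpret $|g|=r$ as a limit, and put $R=1$ if $g=0$.

For $g\ne0$, the bound $|\tanh n\lambda|\le\min\{1,|n\tanh\lambda|\}$ for integers $n$ gives
$$0\le R\le\min\{|\hat g|/|g|,\ H\hat g^2/r\}.$$
Let $\xi=\hat g-g$ and $Y=H\xi^2/2$. If $|\xi|\le|g|$, then $R\le2$. Otherwise $|\hat g|\le2|\xi|$, so $R\le8Y/r$. In all cases $R\le8(1+Y)/\gamma$.

By (F1), $\mathbb E[e^Y\mid u\in\mathcal M]\le\sqrt2/\pi_u$. Since $\log^2(ez)$ is concave for $z\ge1$ and $\sqrt2e<4$,
$$\mathbb E[R^2\mid u\in\mathcal M]\le\frac{64}{\gamma^2}\log^2\frac4{\pi_u}.\tag{3}$$
This bounds $c_{u,d}=\mathbb E[R\mid u\in\mathcal M]$ as claimed.

Conditional independence and Cauchy–Schwarz give
$$\mathbb E[\|\hat G\|^2\mid\mathcal F]\le\frac1{MT}\sum R^2g^2+\frac1{(MT)^2}\sum\left(2g^2+\frac{4Y}H\right),$$
where the sums run over the blocks of selected devices. By (3) and (F3), the first term has mean at most $B^2\max_u\|\nabla f_u\|^2$. By independence and (F2),
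$$\mathbb E\Big[\sum_{t,d}Y_{u,t,d}\,\Big|\,u\in\mathcal M\Big]\le\frac{TD}2\log2+\log\frac1{\pi_u}.$$
So (F3) bounds the mean of the second term by $2\max_u\|\nabla f_u\|^2+(2D+4\ell)/(MHT)$. ∎

### E. Proof of Lemma 5

Put $P(w)=A+X(w-\pi/2)$, so that $P(w\pm\pi/2)=A\pm X(w)$. By the Fejér–Riesz theorem, each of its probabilities, being a nonnegative trigonometric polynomial of degree at most one, can be written as
$$P(w)(h)=|a_he^{-iw/2}+b_he^{iw/2}|^2.$$
Choose a unit eigenvector $|h\rangle$ for each eigenvalue, and let $a=\sum a_h|h\rangle$ and $b=\sum b_h|h\rangle$. The probabilities sum to one for all $w$, so $a\perp b$ and $\|a\|^2+\|b\|^2=1$.

Prepare $(\|a\|\,|0\rangle+\|b\|\,|1\rangle)|0\cdots0\rangle$ and apply $\operatorname{diag}(e^{-iw/2},e^{iw/2})$ to the first qubit. Then apply a fixed unitary that sends the two orthogonal components to $e^{-iw/2}a$ and $e^{iw/2}b$. The outcome law is $P(w)$.

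The function $G$ is a trigonometric polynomial. Exchanging all $x$- and $y$-batches shows that $G(w+\pi)=-G(w)$. So $G$ has zeros and a periodic antiderivative. Applying Lemma 1 to that antiderivative gives $\sum_k\eta_k\mathbb EG(w_k)^2<\infty$.

For any $z$ below the stated minimum, compactness gives a constant $C$ with $f'^2\ge z-CG^2$ everywhere. The floor is therefore at least $z$. ∎

### F. Proof of Lemma 6

The expectation defining $\Gamma$ is multilinear in the laws of the shots. Exchanging all batches shows that it is odd.

Let $I$ indicate that device 1 is selected, and let $\hat g$ come from its first block. By symmetry, $\Gamma=(U/M)\mathbb E[I\hat g]$. Let $\phi(h)$ be the mean of $I\hat g$ when $x_1$ in this block is fixed to $h$ and all other shots have law $A$.

Differentiate at $X=0$, one shot at a time. Shots outside the block contribute zero, by exchanging the block's two batches. The $2H$ shots inside contribute equally, so
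$$\Gamma_1(X)=\frac{2HU}M\sum_hX(h)\phi(h).$$
It suffices to make $\phi$ non-affine on $\{h_0,h_1,h_2\}$.

Take $A=(1-\theta)\delta_{h_0}+\theta\delta_{h_1}$ with $\theta$ small, and call an unfixed shot an *outlier* if it equals $h_1$. Put $n=U-M$ and $m=\min\{n,H-1\}$. If device 1 has a positive score, it can be selected only when at least $n$ other devices contain outliers.

*Case $x_1=h_0$.* A nonzero $\hat g$ needs an outlier in the block. If the score is zero, the whole $y$-batch must consist of outliers. If it is positive, selection needs at least $n+1$ outliers in total. Hence $\phi(h_0)=O(\theta^{m+1})$.

*Case $x_1=h_2$.* The score is positive because $H\ge2$. With exactly $n$ outliers, selection would require one on each of $n$ other devices. Each of these scores $(H-1)(h_1-h_0)^2/H^2$. Device 1 scores $(H-1)(h_2-h_0)^2/H^2$, which is strictly the largest score, and is rejected. Hence $\phi(h_2)=O(\theta^{n+1})=O(\theta^{m+1})$.

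*Case $x_1=h_1$.* A zero score needs $H-1$ outliers in the $x$-batch. Selection with a positive score needs $n$ outliers on other devices. So every contribution has at least $m$ outliers. Those with exactly $m$ have none in the $y$-batch, and thus have $\hat g>0$. At least one of them has positive selection probability:

- If $m=H-1$, fill the $x$-batch with outliers. All scores tie at zero.
- If $m=n$, place one outlier on each of $n$ other devices. Device 1 ties with them for the last place.

Hence $\phi(h_1)=c\,\theta^m+O(\theta^{m+1})$ with $c>0$.

For small $\theta$, it follows that $\phi(h_1)>\max\{\phi(h_0),\phi(h_2)\}$, so $\phi$ is not affine. Since $\phi$ is continuous in $A$, this persists after moving a little mass to $h_2$. ∎

### G. Proof of Theorem 1

*Part (a).* Lemma 3 gives $\langle\nabla f,G\rangle\ge2^{1-H}\sum_d|\partial_df|^{H+1}$. By Lemma 1 with $\Psi=f$, the step-weighted average of each $\mathbb E|\partial_df(w_k)|^{H+1}$ tends to zero. Jensen's inequality gives the same for the squares.

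*Upper bounds in (b) and (c).* Lemma 2 gives $\langle\nabla f,G\rangle\ge(\|\nabla f\|^2-\beta^2)/2$. Lemma 1 then gives $\Phi(Z)\le\beta^2$.

*Remainder of (b).* Take $A$ from Lemma 6. Choose mass-zero measures with $(\Gamma_1,\mu)(C_1)=(1,0)$ and $(\Gamma_1,\mu)(C_2)=(0,1)$. For small $\kappa>0$, Lemma 5 applies to both of the following families.

For $X(w)=\kappa(C_1\cos w+C_2\sin w)$, we have $f'=\kappa\sin w$ and $G=\kappa\cos w+O(\kappa^3)$. Every zero of $G$ has $f'^2\ge\kappa^2/2$, so the floor is positive.

For $X(w)=\kappa(C_2-C_1)\cos w$, we have $f'=\kappa\cos w$ and $G=-f'+O(|f'|^3)$. This is the ascent example.

*Lower bound in (c).* Suppose $-1+\Delta$ is an eigenvalue; the other case is its mirror image. Put $m=\Delta/4$. Let $P$ on $\{-1,1\}$ and $Q$ on $\{-1+\Delta,1\}$ both have mean $m$. On their supports,
$$(x-m)^2+(y-m)^2=\operatorname{Var}P+\operatorname{Var}Q-2m(x-y),\tag{4}$$
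and
$$\operatorname{Var}P+\operatorname{Var}Q=(1-m)(1+m)+(1-m)(1-3m)=2(1-m)^2.\tag{5}$$

Fix a small $\kappa>0$, independent of $H$, and apply Lemma 5 with
$$A=(1-\kappa)\frac{P+Q}2+\kappa\frac{\delta_1+\delta_{-1}}2,\qquad X(w)=(1-\kappa)\frac{P-Q}2\cos w+\kappa\frac{\delta_1-\delta_{-1}}2\sin w.$$
Then $f'=\kappa\sin w$. Let $w_H$ minimize $f'^2$ among the zeros of $G$. As $G(w+\pi)=-G(w)$, we may take $|w_H|\le\pi/2$. Lemma 2 gives $w_H\to0$.

Consider the frozen round at $w_H$, and let $v_H$ be the sum of the variances of its two shifted laws. Centering the sample variances at the true means changes $V_u$ by $O_P(1/H)$. By the central limit theorem for bounded triangular arrays, the $U$ independent pairs
$$\Big(\sqrt{HT}\,\big(\bar g_u-f'(w_H)\big),\ \sqrt{H/T}\,(V_u-Tv_H)\Big)$$
converge to independent copies of a centered Gaussian pair $(\xi,\omega)$. Its covariance is that of
$$\Big(\tfrac12(x-y),\ (x-\mathbb Ex)^2+(y-\mathbb Ey)^2\Big)$$
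for independent $x\sim A+X(0)$ and $y\sim A-X(0)$. By (4) and continuity, $\operatorname{Var}\omega>0$ for small $\kappa$.

The selected mean of the first coordinates is continuous wherever the scores are distinct, which holds almost surely in the limit. Its second moment is bounded uniformly in $H$, so its expectation converges. Regressing $\xi$ on $\omega$ gives
$$\sqrt{HT}\,\big(G(w_H)-f'(w_H)\big)\longrightarrow-\iota\,\frac{\operatorname{Cov}(\xi,\omega)}{\sqrt{\operatorname{Var}\omega}}.$$
Since $G(w_H)=0$, Lemma 5 yields
$$\liminf_{H\to\infty}HT\,\Phi(Z)\ge\iota^2\,\frac{\operatorname{Cov}(\xi,\omega)^2}{\operatorname{Var}\omega}.$$
Let $\kappa\to0$. By (4), the correlation tends to $-1$. By (5), $\operatorname{Var}\xi\to(1-m)^2/2$. ∎

### H. Proof of Theorem 2

Write $g=\nabla f(w)$. Lemma 3 gives $G_d=\sum_u\frac{\pi_u}Mc_{u,d}\,\partial_df_u$. Lemmas 3 and 4, together with (F3), give
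$$\sum_u\frac{\pi_u}Mc_{u,d}\ge\frac b\alpha,\qquad\sum_u\frac{\pi_u}M\max_dc_{u,d}\le B.$$
Using Assumption 1, Lemma 4 and $B\ge2$, a frozen round satisfies
$$\langle g,G\rangle\ge b\|g\|^2-B\zeta\|g\|,\qquad\mathbb E\|\hat G\|^2\le3B^2(\|g\|^2+\zeta^2)+\sigma^2.\tag{6}$$

The rest of the proof uses only (6), Lemma 1, $b\le1\le B$ and $|\hat G_d|\le2$. Passing to the actual round changes $\mathbb E\hat G$ by at most $4\sqrt D\Lambda\eta$ in norm, and $\mathbb E\|\hat G\|^2$ by at most $4D\Lambda\eta$.

At $w=w_k$, smoothness and $3L\eta TB^2/2\le b/4$ give
$$\frac{\mathbb E[f(w_{k+1})\mid w_k]-f(w_k)}{\eta T}\le-\frac{3b}4\|g\|^2+(B\zeta+4\sqrt D\Lambda\eta)\|g\|+\frac{b\zeta^2}4+\frac{L\eta T}2(\sigma^2+4D\Lambda\eta).$$
The term linear in $\|g\|$ is at most $b\|g\|^2/4+(2B^2\zeta^2+32D\Lambda^2\eta^2)/b$. Also $LT\Lambda\le\Lambda^2$, because either $\Lambda=0$ or $\Lambda\ge DT$.

Average over $k$, use $|f|\le1$, and multiply by $2/b$ to obtain (1). ∎

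### I. Proof of Theorem 3

A sample variance equals $H^{-2}\sum_{i<j}(x_i-x_j)^2$, so $|V_u-V_u^{t,d,i}|\le8/H$. Since $\log F$ is 1-Lipschitz, every weight in $\psi_u$ lies in $[e^{-\varepsilon},e^\varepsilon]$. Consequently $|\hat G_d|\le2$ and
$$\|\psi_u-\bar g_u\|^2\le D(e^\varepsilon-1)^2\le2D\varepsilon^2.$$

Consider a frozen round and a set $S$ of size $M$. Up to null events, $\mathcal M=S$ means that $V_u+\rho\chi_u<\tau$ for all $u\in S$, where $\tau$ is the least perturbed score outside $S$. Given $\mathcal M=S$ and $\tau$, the selected devices are therefore independent. The shots of device $u$ have their original law, reweighted by $F((\tau-V_u)/\rho)$.

This factor cancels the denominator in $\psi_{u,d}$. Under the original law, $V_u^{t,d,i}$ is independent of $(x_i,y_i)$. Hence
$$\mathbb E[\psi_{u,d}\mid\mathcal M,\tau]=\partial_df_u\cdot\frac1{HT}\sum_{t,i}\frac{\mathbb EF((\tau-V_u^{t,d,i})/\rho)}{\mathbb EF((\tau-V_u)/\rho)},$$
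where the expectations on the right use the original law with $\tau$ fixed. The multiplier lies in $[e^{-\varepsilon},e^\varepsilon]$. This proves the first inequality of (6). It also gives $\|\mathbb E[\hat G\mid\mathcal M,\tau]\|\le B(\|g\|+\zeta)$.

By conditional independence, the expected conditional variance of $\hat G$ is at most
$$\frac1{M^2}\sum_u\pi_u\Big(2\,\mathbb E\big[\|\bar g_u-\nabla f_u\|^2\mid u\in\mathcal M\big]+4D\varepsilon^2\Big).$$
The coordinates of $\bar g_u$ are independent, so (F1) and (F2) bound the inner expectation by $(D+2\log(1/\pi_u))/(HT)$. By (F3), the total is at most $\sigma^2$. Thus (6) holds.

The proof of Lemma 1 applies unchanged to Algorithm 2, so Appendix H gives (1). For identical devices, $\langle g,G\rangle\ge e^{-\varepsilon}\|g\|^2$, and Lemma 1 gives zero floor.

Finally, let $S^*$ be a set of $M$ lowest unperturbed scores, chosen independently of the $\chi_u$. Then
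$$\sum_{u\in\mathcal M}V_u-\sum_{u\in S^*}V_u\le\rho\Big(\sum_{u\in S^*}\chi_u+M\ell+\sum_{u=1}^U(-\chi_u-\ell)_+\Big).$$
The first sum on the right has mean zero, and $\mathbb E(-\chi_u-\ell)_+=\log(1+e^{-\ell})\le M/U$. Taking expectations and dividing by $M$ gives the bound $\rho(1+\ell)$. ∎
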